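# A KREISS CONDITION FOR CONSTANT RELATIVE ERRORS IN HYBRID PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem, Pennanen, and Svaiter proved that two hybrid proximal point algorithms tolerate constant relative errors when the inverse of the operator is maximal hypomonotone. We ask to what extent such a hypothesis is needed. For an arbitrary operator, hypomonotonicity of the inverse is equivalent to the absence of cycles for all right-hand sides and all parameters allowed in their analysis. For a fixed tolerance much less is needed. For a closed linear operator in a Hilbert space, some positive tolerance is admissible at a constant stepsize if and only if the exact method is well defined and has bounded orbits for a smaller stepsize. In this case we find the critical tolerance: below it the iterates converge strongly, and above it they can diverge exponentially in the complexified space. For the first algorithm, where we also allow variable stepsizes, the critical value of the relative error parameter is the reciprocal of a Kreiss constant. The result covers operators for which the usual Fejér estimate fails in every equivalent norm. For constant stepsizes we extend the convergence result, locally, to continuously differentiable mappings with an error bound, and we apply it to the proximal method of multipliers with equality constraints.

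**Key words.** proximal point algorithms, relative errors, hybrid proximal-extragradient algorithms, hypomonotone operators, Kreiss constant, multiplier methods

**AMS subject classifications.** 47J25, 47A10, 90C30

## 1. Introduction.

Let $H$ be a Hilbert space and $T:H\to\mathcal P(H)$ an operator, which we identify with its graph. This paper concerns the accuracy with which the subproblems of the proximal point algorithm must be solved in order to find a point of $S^*=T^{-1}(0)$.

For maximal monotone $T$ with zeroes, Rockafellar [16] proved weak convergence under summable errors. Solodov and Svaiter [17] found that a constant relative error is acceptable if each approximate proximal step is followed by an extragradient correction. Given $x^n$ and a stepsize $\gamma_n>0$, such a hybrid iteration finds $y^n$ and $v^n$ and sets

$$v^n\in T(y^n),\qquad e^n=\gamma_nv^n+y^n-x^n,\qquad x^{n+1}=x^n-\gamma_nv^n. \tag{1}$$

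Thus $x^{n+1}=y^n-e^n$. We call $v^n$ the residual, and we call the step exact when $e^n=0$. As in [11], Algorithm 1 is (1) with the error criterion

$$\|e^n\|\le\tau\|v^n\|, \tag{2}$$

and Algorithm 2 is (1) with

$$\|e^n\|\le\nu\|y^n-x^n\|. \tag{3}$$

The numbers $\tau\ge0$ and $\nu\in[0,1)$ are the tolerances.

Monotonicity can be weakened. Given $\rho\ge0$, the operator $T^{-1}$ is $\rho$-hypomonotone if

$$\langle y-y',v-v'\rangle\ge-\rho\|v-v'\|^2\qquad\text{for all }(y,v),(y',v')\in T. \tag{4}$$

Pennanen [15] studied the exact method under a local form of (4). Iusem, Pennanen, and Svaiter [11, Corollary 2] proved that if $\rho>0$, $T^{-1}$ is maximal $\rho$-hypomonotone, and $S^*\neq\emptyset$, then the iterates of both algorithms exist and converge weakly to a zero, provided that $\hat\gamma=\inf\gamma_n>2\rho$ and, for some $\sigma\in[0,1)$,

$$\tau=\sigma\Big(\frac{\hat\gamma}2-\rho\Big),\qquad \nu=\frac{\sqrt{\sigma+(1-\sigma)(2\rho/\hat\gamma)^2}-2\rho/\hat\gamma}{1+2\rho/\hat\gamma}. \tag{5}$$

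Later work on proximal methods treats several operators satisfying (4) [6], worst-case behavior over this class [9], weak Minty and semimonotonicity conditions [1], [8], submonotone operators with an error bound [13], and star-monotone operators with summable errors [5]. These results give sufficient conditions for convergence. Each starts from a quadratic inequality on the graph of $T$ and derives an estimate of Fejér type.

We ask the opposite question: which operators tolerate the errors (2) or (3), and how large can these errors be for a given operator? The first answer, in section 2, is that if all the parameters in (5) must be admissible for all inclusions $w\in T(x)$, then (4) cannot be weakened. Any two points violating it produce a cycle of both algorithms.

For fixed $\sigma$ the answer is different, and it is suggested by the factor $\hat\gamma/2-\rho$ in (5). Let $T$ be closed and linear, and let $Y_s=(T^{-1}+sI)^{-1}$ be its Yosida regularization with a complex parameter $s$. The same factor appears in the Kreiss constant (see [20])

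$$K_\rho=\sup_{\operatorname{Re}s>\rho}(\operatorname{Re}s-\rho)\|Y_s\|, \tag{6}$$

and the hypothesis of [11] gives $K_\rho\le1$. Let $\gamma^*$ be the infimum of the constant stepsizes for which the exact method is well defined and has bounded orbits. We prove in sections 3 and 4 that either algorithm admits a positive tolerance at the constant stepsize $\gamma$ if and only if $\gamma>\gamma^*$, and we compute the critical tolerance. In particular, suppose that $\gamma^*\le2\rho$. If $\sigma K_\rho<1$, then Algorithm 1 converges strongly for all stepsizes with $\hat\gamma>2\rho$. If $\sigma K_\rho>1$, it can diverge for the complexification of $T$.

In section 5 we construct operators with $\gamma^*=0$ and $K_0$ arbitrarily close to $1$ whose residuals are not square summable, even for the exact method. No change of inner product brings them under (4) or a weak Minty condition. In section 6 we show that for a $\mathcal C^1$ mapping with a local error bound, and a constant stepsize, our criterion for the Jacobian gives local linear convergence. We also show that the linear theory does not extend to arbitrary Lipschitz mappings.

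The closest earlier work comes from control theory. When the exact method converges at a uniform linear rate and the stepsize is constant, our threshold amounts to the stability radius formula of Hinrichsen and Pritchard [10]; see [4] for discrete time. Without exponential stability, Paunonen [14] gave sufficient conditions for the preservation of strong stability under a fixed perturbation. Here the perturbation changes at every step, the threshold is exact, and the square summability needed for the usual small gain argument may fail. We replace it with a weighted estimate on finite time intervals, obtained by Stein's device for singular integrals with power weights [18].

Three restrictions should be noted. In sections 3–6, Algorithm 2 is analyzed only for constant stepsizes. In a real space, divergence above the threshold is proved for $T\times T$ rather than for $T$. Finally, we decide the behavior exactly at the threshold only for linear operators in finite dimension.

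## 2. Hypomonotonicity and cycles.

In this section $H$ is real and $T$ is arbitrary. For $w\in H$, we write $T-w$ for the operator $x\mapsto T(x)-w$.

**THEOREM 1.** *Take $\rho\ge0$ and consider either Algorithm 1 or Algorithm 2, with the tolerances (5). The following are equivalent:*

(a) *$T^{-1}$ is $\rho$-hypomonotone;*

(b) *for all $w\in H$, all $\{\gamma_n\}$ with $\hat\gamma>2\rho$, and all $\sigma\in[0,1)$, every periodic sequence $\{x^n\}$ generated for $T-w$ is constant.*

*If* (a) *fails, there is a nonconstant sequence of period two for which $\gamma_n$ is constant and $w$ is the midpoint of two points in the range of $T$.*

*Proof.* Assume (a), which then also holds for $T-w$, and let $x^m=x^0$. Then $\sum_{n<m}\gamma_nv^n=0$. Write (4) for $(y^i,v^i)$ and $(y^j,v^j)$, multiply by $\gamma_i\gamma_j$, and sum over $i,j<m$. The cross terms vanish, and we get

$$\sum_{n<m}\gamma_n\big(\langle y^n,v^n\rangle+\rho\|v^n\|^2\big)\ge0.$$

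By (1),

$$\|x^n\|^2-\|x^{n+1}\|^2=2\gamma_n\big(\langle y^n,v^n\rangle+\rho\|v^n\|^2\big)+\Gamma_n, \tag{7}$$

where

$$\Gamma_n=\gamma_n(\gamma_n-2\rho)\|v^n\|^2-2\gamma_n\langle e^n,v^n\rangle=\|y^n-x^n\|^2-\|e^n\|^2-2\rho\gamma_n\|v^n\|^2 .$$

Summing (7) gives $\sum_{n<m}\Gamma_n\le0$. We estimate $\Gamma_n$ as in [11, Lemma 2]. Under (2), $\Gamma_n\ge(1-\sigma)\gamma_n(\hat\gamma-2\rho)\|v^n\|^2$. Under (3), $\gamma_n\|v^n\|\le(1+\nu)\|y^n-x^n\|$, and so

$$\Gamma_n\ge\Big[1-\nu^2-\frac{2\rho}{\hat\gamma}(1+\nu)^2\Big]\|y^n-x^n\|^2=(1-\sigma)\Big(1-\frac{2\rho}{\hat\gamma}\Big)\|y^n-x^n\|^2 .$$

In both cases $v^n=0$ for $n<m$, which proves (b).

Suppose now that $(y,v),(y',v')\in T$ violate (4). Put $p=y-y'$, $q=v-v'\ne0$, and $c=\langle p,q\rangle/\|q\|^2<-\rho$. As $\lambda\to\infty$ we have $\|p\pm\lambda q\|/\|q\|=\lambda\pm c+o(1)$. Hence we can fix $\lambda>\rho$ with

$$\|p+\lambda q\|<(\lambda-\rho)\|q\|,\qquad\|p-\lambda q\|>(\lambda+\rho)\|q\|. \tag{8}$$

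Let $\gamma_n=2\lambda$, $w=(v+v')/2$, and $e=(p+\lambda q)/2$, and define

$$(x^n,y^n,v^n,e^n)=\begin{cases}(y'+e,\ y,\ q/2,\ e)&\text{for even }n,\\ (y-e,\ y',\ -q/2,\ -e)&\text{for odd }n.\end{cases}$$

Then (1) holds for $T-w$, with $x^0-x^1=\lambda q\neq0$ and $\|y^n-x^n\|=\|p-\lambda q\|/2$. As $\sigma\uparrow1$, the tolerances (5) tend to $\lambda-\rho$ and $(\lambda-\rho)/(\lambda+\rho)$, respectively. By (8), both (2) and (3) hold for some $\sigma<1$. $\square$

Applying Theorem 1 to $T\cap W$, with $W\subset H\times H$, characterizes in the same way the local hypomonotonicity used in [11]. We also obtain a converse of the global convergence result.

**COROLLARY 1.** *Let $\rho>0$, and assume that the range of $T$ is nonempty and convex. Consider either algorithm, with the tolerances (5). Then $T^{-1}$ is maximal $\rho$-hypomonotone if and only if, for all $w$ in the range of $T$, all $\{\gamma_n\}$ with $\hat\gamma>2\rho$, and all $\sigma\in[0,1)$, a step for $T-w$ exists from every point and every generated sequence converges weakly.*

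*Proof.* The "only if" part is [11, Corollary 2]. Conversely, (4) follows from the last assertion of Theorem 1. Existence of steps for $\sigma=0$ implies that $I+\gamma T$ is onto for $\gamma>2\rho$. Suppose that $(y,v)$ can be added to $T$ while preserving (4), and take $(y',v')\in T$ with $y'+\gamma v'=y+\gamma v$. Then $-\gamma\|v-v'\|^2\ge-\rho\|v-v'\|^2$, so $(y,v)=(y',v')\in T$. $\square$

## 3. Linear operators.

In sections 3–5, $H$ may be real or complex, and $T$ is a closed linear subspace of $H\times H$. Thus $T$ may be unbounded or point-to-set. If $H$ is real, its complexification $H_c$ is $H\times H$ with the usual complex structure, and $T_c=T\times T$. If $H$ is complex, we put $H_c=H$ and $T_c=T$, and (4) refers to the real part of the inner product. We use the same convention for subspaces of $H$.

For $s\in\mathbb C$, let

$$Y_s=\{(y+sv,v):(y,v)\in T_c\}.$$

For real $s$ we use the same symbol for the corresponding operator in $H$.

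**DEFINITION 1.**

(a) *A number $s$ is* regular *if $Y_s$ is a bounded, everywhere defined, point-to-point operator.*

(b) *A number $\gamma>0$ is* stable*, with bound $M$, if it is regular and the resolvent $J_\gamma=(I+\gamma T)^{-1}=I-\gamma Y_\gamma$ satisfies $\|J_\gamma^k\|\le M$ for all $k\ge0$.*

(c) *$\gamma^*=\gamma^*(T)\in[0,\infty]$ is the infimum of the stable numbers.*

We begin with a form of the resolvent identity, which also settles the existence of iterates.

**PROPOSITION 1.** *Let $\beta$ be stable with bound $M$.*

(i) *Every $s$ with $\operatorname{Re}s>\beta/2$ is regular. With $\zeta=1-\beta/s$,*

$$Y_s=(1-\zeta)\sum_{k\ge0}\zeta^kJ_\beta^kY_\beta, \tag{9}$$

$$\|Y_s\|\le\frac{M+1}{\operatorname{Re}s-\beta/2}. \tag{10}$$

(ii) *Every $\gamma\ge\beta$ is stable with bound $M$. With $p=\beta/\gamma$ and $\pi_k=p(1-p)^{k-1}$,*

$$J_\gamma=\sum_{k\ge1}\pi_kJ_\beta^k,\qquad Y_\gamma=\sum_{k\ge1}\pi_kY_\beta J_\beta^{k-1}. \tag{11}$$

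*Proof.* We have $(x,v)\in Y_s$ if and only if $v=Y_\beta(x+(\beta-s)v)$, that is, $(s/\beta)(I-\zeta J_\beta)v=Y_\beta x$. Since

$$1-|\zeta|^2=\frac{2\beta(\operatorname{Re}s-\beta/2)}{|s|^2}>0,$$

the Neumann series gives (9). Substituting $\beta Y_\beta=I-J_\beta$, we get

$$sY_s=I-(1-\zeta)\sum_{k\ge1}\zeta^{k-1}J_\beta^k.$$

Hence $\|Y_s\|\le|s|^{-1}+M\beta|s|^{-2}(1-|\zeta|)^{-1}$, and (10) follows from $1-|\zeta|\ge(1-|\zeta|^2)/2$. For $s=\gamma$ the two series give (11). Since $\pi_k\geq0$ and $\sum\pi_k=1$, the powers of $J_\gamma$ are bounded by $M$. $\square$

The next estimates are of a well-known type for averages of power bounded operators (see, e.g., [7]). From now on, $C$ denotes constants which may change from line to line.

**PROPOSITION 2.** *Let $\gamma>\gamma^*$, $J=J_\gamma$, and $Y=Y_\gamma$. Then*

$$\|YJ^n\|\le C(n+1)^{-1/2},\qquad\|Y^2J^n\|\le C(n+1)^{-1}. \tag{12}$$

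*Moreover, $H=S^*\oplus\overline{\operatorname{ran}T}$. If $P$ is the corresponding projection onto $S^*$, then $J^nx\to Px$ and $\sqrt{n+1}\,YJ^nx\to0$ for all $x\in H$.*

*Proof.* Take a stable $\beta<\gamma$, with bound $M$, and let $p=\beta/\gamma$. By (11), for $n\ge1$,

$$J^n=\sum_{k\ge0}b_kJ_\beta^{n+k},\qquad b_k=\binom{n+k-1}{k}p^n(1-p)^k .$$

The ratios $b_{k+1}/b_k$ are nonincreasing, so $\{b_k\}$ is unimodal and $\|(I-J_\beta)J^n\|\le2M\max_kb_k$. The $b_k$ are the Fourier coefficients of $p^n(1-(1-p)e^{i\theta})^{-n}$. For $|\theta|\le\pi$ the modulus of this function is

$$\big(1+4(1-p)p^{-2}\sin^2(\theta/2)\big)^{-n/2}\le\exp(-cn\theta^2),$$

where $c>0$ depends only on $p$. Thus $\max_kb_k\le Cn^{-1/2}$. Together with the second formula in (11), this gives the first inequality in (12). The second follows by writing $Y^2J^n=(YJ^m)(YJ^{n-m})$ with $m=\lfloor n/2\rfloor$.

The mean ergodic theorem for power bounded operators gives the topological direct sum $H=\ker Y\oplus\overline{\operatorname{ran}Y}$. By definition, $\ker Y=S^*$ and $\operatorname{ran}Y=\operatorname{ran}T$. By (12), both limits hold on the dense subspace $\ker Y+\operatorname{ran}Y$. They extend to $H$ because the operators involved are uniformly bounded. $\square$

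The first bound in (12) just fails to be square summable. We therefore use weights which are small at the beginning of a time interval and large at its end. For $N\ge1$, $\alpha>0$, and a sequence $u=\{u^n\}$, put

$$w_n=\Big(\frac{n+1}{N-n}\Big)^\alpha,\qquad\|u\|_{N,\alpha}=\Big(\sum_{n=0}^{N-1}w_n^2\|u^n\|^2\Big)^{1/2}. \tag{13}$$

For small $\alpha$, these weights change the norm of a convolution very little, uniformly in $N$.

**LEMMA 1.** *Let $Z$ be a closed subspace of $H$. Let $A_k:Z\to H$, $k\ge0$, be bounded linear operators with $\|A_k\|\le c/k$ for $k\ge1$. Assume that $\sum_k\zeta^kA_k$ has norm at most $\Theta$ on $Z_c$ whenever $|\zeta|<1$. Define $(A*e)^n=\sum_{m\le n}A_{n-m}e^m$. Then, for all $N$, all $\alpha\in(0,1/8]$, and all sequences $e$ in $Z$,*

$$\|A*e\|_{N,\alpha}\le(\Theta+32c\alpha)\|e\|_{N,\alpha}.$$

*Proof.* Let $f^m=w_me^m$ for $m<N$, and $f^m=0$ otherwise. For $n<N$,

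$$w_n(A*e)^n=(A*f)^n+\sum_{m<n}\Big(\frac{w_n}{w_m}-1\Big)A_{n-m}f^m .$$

By Parseval's identity, the $\ell^2$ norm of the first term is at most $\Theta\|f\|_{\ell^2}$. To estimate the second, put $\xi=(n+1)/(m+1)$ and $\eta=(N-m)/(N-n)$. The arithmetic-geometric mean inequality and Bernoulli's inequality give

$$0\le\frac{w_n}{w_m}-1\le\frac{\xi^{2\alpha}-1}2+\frac{\eta^{2\alpha}-1}2\le4\alpha\big[(\xi^{1/4}-1)+(\eta^{1/4}-1)\big].$$

Let $h_{ij}=i^{-3/4}j^{-1/4}$ for integers $i>j\ge1$, and $h_{ij}=0$ otherwise. For $i>j$,

$$(i/j)^{1/4}-1\le(i/j)^{1/4}(1-j/i)=(i-j)h_{ij}.$$

Consequently,

$$\Big(\frac{w_n}{w_m}-1\Big)\|A_{n-m}\|\le4c\alpha\,(h_{n+1,m+1}+h_{N-m,N-n}).$$

Since $\sum_jh_{ij}j^{-1/2}\le4i^{-1/2}$ and $\sum_ih_{ij}i^{-1/2}\le4j^{-1/2}$, Schur's test shows that $(h_{ij})$ and its transpose have norm at most $4$ on $\ell^2$. The second term therefore has norm at most $32c\alpha\|f\|_{\ell^2}$. $\square$

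## 4. Convergence analysis.

As in [11, Corollary 3], we allow the errors to be confined to a closed subspace $Z\subset H$. This will be used for the method of multipliers. Fix $\gamma>\gamma^*$. When $\gamma_n=\gamma$ we have $y^n-x^n=e^n-\gamma v^n$, so both criteria take the form

$$e^n\in Z,\qquad\|e^n\|\le\|ae^n+bv^n\|, \tag{14}$$

with $(a,b)=(0,\tau)$ for Algorithm 1 and $(a,b)=(\nu,-\nu\gamma)$ for Algorithm 2. Define

$$\Theta=\sup_{\operatorname{Re}s>\gamma/2}\big\|(aI+bY_s)|_{Z_c}\big\|. \tag{15}$$

This number is finite by (10), and it is proportional to the tolerance. The next two theorems show that the critical tolerance is the one for which $\Theta=1$.

**THEOREM 2.** *Let $T$ be closed and linear, $\gamma>\gamma^*$, and $\Theta<1$. Consider Algorithm 1 with any stepsizes $\gamma_n\ge\gamma$, or Algorithm 2 with $\gamma_n=\gamma$, with errors in $Z$. Then*

(a) *an exact step exists from every point;*

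(b) *every generated sequence converges strongly to $Px^0\in S^*$;*

(c) *there exist $C,\alpha>0$, independent of $x^0$, of the errors, and of $\{\gamma_n\}$, such that*

$$\|x^n-Px^0\|\le C\,d(x^0,S^*),\qquad\|v^n\|\le C(n+1)^{-\alpha}d(x^0,S^*). \tag{16}$$

*Proof.* Item (a) follows from Proposition 1(ii).

We prove (b) and (c) first for $\gamma_n=\gamma$. Write $J=J_\gamma$ and $Y=Y_\gamma$. By (1), $v^n=Y(x^n+e^n)$ and $x^{n+1}=Jx^n-\gamma Ye^n$. Hence

$$x^N=J^Nx^0-\gamma\sum_{n<N}YJ^{N-1-n}e^n,\qquad v=g+A*e, \tag{17}$$

where $g^n=YJ^nx^0$, $A_0=Y$, and $A_k=-\gamma Y^2J^{k-1}$ for $k\ge1$. By (12), $\|A_k\|\le c/k$ for some $c$. By (9) with $\beta=\gamma$,

$$\sum_{k\geq0}\zeta^kA_k=Y_s,\qquad s=\frac\gamma{1-\zeta},$$

and the disc $|\zeta|<1$ corresponds to the half-plane $\operatorname{Re}s>\gamma/2$.

Fix $\alpha\in(0,1/8]$ such that $\Theta'=\Theta+32|b|c\alpha<1$. Apply Lemma 1 to the restrictions to $Z$ of $aI+bA_0,\ bA_1,\ bA_2,\dots$. By (14) and (17),

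$$\|e\|_{N,\alpha}\le\|ae+bv\|_{N,\alpha}\le|b|\,\|g\|_{N,\alpha}+\Theta'\|e\|_{N,\alpha}.$$

This bounds $\|e\|_{N,\alpha}$. Lemma 1 also applies to $\{A_k\}$ itself, by (10). With $\omega_N=\|g\|_{N,\alpha}$, we obtain

$$\|e\|_{N,\alpha}+\|v\|_{N,\alpha}\le C\omega_N . \tag{18}$$

The number $\omega_N$ depends on $x^0$ but not on the errors. To estimate it, note that for $0<\theta<1$,

$$\sum_{n<N}(n+1)^{\theta-1}(N-n)^{-\theta}\le\int_0^Nt^{\theta-1}(N-t)^{-\theta}\,dt=\frac\pi{\sin\pi\theta}. \tag{19}$$

Let $\varepsilon_n=\sqrt{n+1}\,\|g^n\|$. By Proposition 2, and because $Y$ vanishes on $S^*$, we have $\varepsilon_n\le Cd(x^0,S^*)$ and $\varepsilon_n\to0$. Now

$$\omega_N^2=\sum_{n<N}\varepsilon_n^2(n+1)^{2\alpha-1}(N-n)^{-2\alpha}.$$

By (19) the coefficients of the $\varepsilon_n^2$ have a bounded sum, and each of them tends to $0$ as $N\to\infty$. Therefore $\omega_N\le Cd(x^0,S^*)$ and $\omega_N\to0$.

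By (17), (12), and the Cauchy–Schwarz inequality,

$$\|x^N-J^Nx^0\|\le C\sum_{n<N}\frac{\|e^n\|}{\sqrt{N-n}}\le C\|e\|_{N,\alpha}\Big(\sum_{n<N}(n+1)^{-2\alpha}(N-n)^{2\alpha-1}\Big)^{1/2}.$$

The last sum is bounded, by (19) with $\theta=1-2\alpha$. Using (18) and $w_{N-1}=N^\alpha$, we conclude that

$$\|x^N-Px^0\|\le\|J^Nx^0-Px^0\|+C\omega_N,\qquad\|v^{N-1}\|\le CN^{-\alpha}\omega_N . \tag{20}$$

The operators $J^N-P$ are uniformly bounded, vanish on $S^*$, and tend strongly to $0$. Thus (20) proves (b) and (c) for constant stepsizes, uniformly with respect to the errors.

Consider now a sequence generated by Algorithm 1 with $\gamma_n\ge\gamma$. We represent it as an average of sequences with constant stepsize. By (2), there are linear operators $\Delta_n:H\to Z$, of rank at most one, with $\|\Delta_n\|\le\tau$ and $\Delta_nv^n=e^n$. Define the closed linear operators

$$T_n=\{(y-\Delta_nv,v):(y,v)\in T\}.$$

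A vector $v$ is the residual of an exact step for $T_n$ from $x$, with stepsize $\gamma$, if and only if $v=Y(x+\Delta_nv)$. Since $\|Y\Delta_n\|\le\Theta<1$, the number $\gamma$ is regular for $T_n$. The corresponding Yosida regularization and resolvent are

$$V_n=(I-Y\Delta_n)^{-1}Y,\qquad R_n=I-\gamma V_n.$$

Moreover, $x\mapsto R_nx$ is a step of Algorithm 1 for $T$, with stepsize $\gamma$, residual $V_nx$, and error $\Delta_nV_nx\in Z$. By the first part of the proof, the powers of $R_n$ are bounded. Hence $\gamma$ is stable for $T_n$.

We have $(x^{n+1},v^n)\in T_n$ and $x^{n+1}+\gamma_nv^n=x^n$. Thus the $n$th step is the exact step for $T_n$ with stepsize $\gamma_n$. Applying (11) to $T_0,\dots,T_n$, we see that $x^{n+1}$ and $v^n$ are countable convex combinations, over $k_0,\dots,k_n\ge1$, of the vectors

$$R_n^{k_n}\cdots R_0^{k_0}x^0\qquad\text{and}\qquad V_nR_n^{k_n-1}R_{n-1}^{k_{n-1}}\cdots R_0^{k_0}x^0,$$

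respectively. These are the last iterate and the last residual of a run of $N=k_0+\dots+k_n\ge n+1$ steps from $x^0$ with constant stepsize $\gamma$. Hence $\|x^{n+1}-Px^0\|$ and $\|v^n\|$ are at most the suprema over $N\ge n+1$ of the right-hand sides in (20). This gives (b) and (c). $\square$

**THEOREM 3.** *Let $T$ be closed and linear and $\gamma>\gamma^*$. Consider either algorithm for $T_c$, with $\gamma_n=\gamma$ and errors in $Z_c$.*

(a) *If $\Theta>1$, it generates a sequence $x^n=\mu^nx^0$ with $x^0\ne0$ and $\mu\in\mathbb C$, $|\mu|>1$.*

(b) *If $\Theta=1$ and $\dim H<\infty$, it generates such a sequence with $|\mu|=1$ and $\mu\ne1$.*

*Proof.* Suppose that $s\ne\gamma$, $\operatorname{Re}s\ge\gamma/2$, and $e\in Z_c$ is a unit vector with $\|ae+bY_se\|\ge1$. Then $v=Y_se\ne0$, because $a<1$, and $(e-sv,v)\in T_c$. With $\mu=s/(s-\gamma)$, the vectors

$$(x^n,y^n,v^n,e^n)=\mu^n\big((\gamma-s)v,\ e-sv,\ v,\ e\big) \tag{21}$$

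satisfy (1) and (14).

If $\Theta>1$, continuity allows us to choose such $s$ and $e$ with $\operatorname{Re}s>\gamma/2$, and then $|\mu|>1$. In case (b), the function $s\mapsto Y_s$ is rational and has no poles in $\operatorname{Re}s\ge\gamma/2$. By (10) it vanishes at infinity. Since $a<1$, the maximum principle shows that the value $\Theta=1$ is attained on the line $\operatorname{Re}s=\gamma/2$, where $|\mu|=1$ and $\mu\ne1$. $\square$

We can now characterize the linear operators which admit a constant relative error. No complexification is needed here.

**COROLLARY 2.** *Let $T$ be closed and linear, $Z=H$, and $\gamma_n=\gamma>0$. For either algorithm, the following are equivalent:*

(a) *exact steps exist from every point and, for some positive tolerance, all generated sequences are bounded;*

(b) *exact steps exist from every point and, for some positive tolerance, all generated sequences converge strongly to zeroes of $T$;*

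(c) *$\gamma>\gamma^*$.*

*Proof.* Theorem 2 shows that (c) implies (b), which implies (a).

Assume (a). Then $Y_\gamma$ is closed and everywhere defined. It is also point-to-point. Indeed, if $(y,v)\in T$, $y+\gamma v=0$, and $v\neq0$, then arbitrary multiples of $y$ could be added to each exact iterate, producing an unbounded sequence. By the closed graph theorem, $\gamma$ is regular.

For small $\delta>0$, the number $\beta=\gamma-\delta$ is regular too, with $Y_\beta=(I-\delta Y_\gamma)^{-1}Y_\gamma$. Given $x$, take $v=Y_\beta x$ and $y=x-\beta v$. Then $v\in T(y)$, and the error in (1) is $\delta v$. It satisfies (2) if $\delta\le\tau$, and (3) if $\delta\le\nu\beta$. So for small $\delta$ all orbits of $R=I-\gamma Y_\beta$ are bounded, and $R$ is power bounded by the uniform boundedness principle. By the binomial formula, so is

$$J_\beta=(1-\beta/\gamma)I+(\beta/\gamma)R.$$

Thus $\gamma^*\le\beta<\gamma$. $\square$

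We return to the parametrization (5). By Corollary 2, no $\sigma>0$ can be admissible for all $\hat\gamma>2\rho$ unless $\gamma^*\le2\rho$. When this inequality holds, $K_\rho\in[0,\infty]$ is well defined by (6).

**COROLLARY 3.** *Let $T$ be closed and linear, with $\gamma^*\le2\rho$. Consider Algorithm 1 with $Z=H$ and $\tau=\sigma(\hat\gamma/2-\rho)$, where $\sigma\in(0,1)$.*

(a) *If $\sigma K_\rho<1$, then for all $\{\gamma_n\}$ with $\hat\gamma>2\rho$ every generated sequence converges strongly to $Px^0$.*

(b) *If $\sigma K_\rho>1$, then for some constant stepsize $\gamma>2\rho$ the algorithm generates an exponentially divergent sequence for $T_c$.*

(c) *If $\rho>0$ and $2\rho$ is stable with bound $M$, then $K_\rho\le M+1$. Hence* (a) *applies whenever $\sigma<1/(M+1)$.*

*Proof.* With $\gamma=\hat\gamma$,

$$\Theta=\sigma(\hat\gamma/2-\rho)\sup_{\operatorname{Re}s>\hat\gamma/2}\|Y_s\|.$$

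The supremum of this quantity over $\hat\gamma>2\rho$ is $\sigma K_\rho$. Thus (a) and (b) follow from Theorems 2 and 3. Item (c) is (10). $\square$

*Remark* 1. Let $T=I-Q$, where $Q$ is a $d\times d$ row stochastic matrix, and let $\mathbf 1$ be the vector of ones. Unless $Q$ is doubly stochastic, (4) fails for every $\rho$. Indeed, there is then an $x$ with $\langle\mathbf 1,Tx\rangle\ne0$, while $T(x+t\mathbf 1)=Tx$ for all $t$. On the other hand, all powers of all resolvents are stochastic, so their Euclidean norms are at most $\sqrt d$. Hence $\gamma^*=0$, and (10) gives $K_0\le1+\sqrt d$. Algorithm 1 therefore converges for every such matrix when $\rho=0$ and $\sigma<1/(1+\sqrt d)$.

## 5. Convergence without Fejér estimates.

One might suspect that Corollary 3 is the theorem of [11] for a different inner product. We show that this is false, even for $\sigma$ arbitrarily close to $1$.

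The example is a multiplier on a conditional basis, a source of counterexamples going back to [3]. The idea of using doubly exponentially decaying eigenvalues is taken from the work of Lorist, Meyries, and Veraar [12] on the inverse generator problem. We use no result of that paper.

**THEOREM 4.** *For every $\sigma\in(0,1)$ there is a compact linear operator $T$ on a complex Hilbert space $H$ with the following properties:*

(a) *$\gamma^*=0$ and $\sigma K_0<1$. Thus Algorithm 1, with $\tau=\sigma\hat\gamma/2$, converges strongly for all stepsizes with $\hat\gamma>0$.*

(b) *There is $x^0\in H$ such that, for every constant stepsize, the exact method has $\sum_n\|v^n\|^2=\infty$.*

(c) *There is no equivalent inner product on $H$, and no $\rho\geq0$, for which $\operatorname{Re}\langle y,Ty\rangle\ge-\rho\|Ty\|^2$ holds for all $y$ near $0$.*

*Proof.* For $\theta\in[0,1]$, let $H_\theta=L^2((-\pi,\pi),|t|^{\theta/2}dt)$. This space embeds continuously in $L^1$, so the Fourier coefficients satisfy $|\hat x(k)|\le C\|x\|$. For a sequence $m=\{m_k\}_{k\ge0}$ with

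$$\|m\|_*=\sup_k|m_k|+\sum_k|m_k-m_{k+1}|<\infty,$$

let $\Lambda_m$ be the operator which multiplies $\hat x(k)$ by $m_{|k|}$. If $S_k$ denotes the $k$th symmetric Fourier partial sum, then

$$\Lambda_m=(\lim_k m_k)I+\sum_k(m_k-m_{k+1})S_k.$$

By Babenko's theorem [2], the $S_k$ are uniformly bounded on $L^2(|t|^\kappa dt)$ for $|\kappa|<1$. Hence $\Lambda_m$ has norm at most $c\|m\|_*$ on $H_1$, for an absolute constant $c$. On $H_0$ its norm is $\sup|m_k|$. Interpolation with change of measure [19] gives, on $H_\theta$,

$$\|\Lambda_m\|\le\big(\sup_k|m_k|\big)^{1-\theta}\big(c\|m\|_*\big)^\theta . \tag{22}$$

Choose $\theta\in(0,1)$ with $\sigma(c(1+\pi))^\theta<1$, and let $H=H_\theta$. Put $\lambda_k=2^{-2^k}$, so that $\lambda_{k+1}=\lambda_k^2\le\lambda_k/2$. Let $T$ be the operator with multiplier $\{i\lambda_k\}$. It is a norm convergent sum of operators of finite rank, and so it is compact.

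(a) For $\operatorname{Re}s>0$, the sequence $m_k=(s-i/\lambda_k)^{-1}$ is bounded by $1/\operatorname{Re}s$, and its variation is at most

$$\int_{\mathbb R}\frac{d\omega}{|s-i\omega|^2}=\frac\pi{\operatorname{Re}s}.$$

Since $(1+is\lambda_k)(1-sm_k)=1$, the operator $I+sT$ is invertible, and $Y_s=T(I+sT)^{-1}=\Lambda_m$. By (22), $K_0\le(c(1+\pi))^\theta<1/\sigma$.

Next, for $\gamma>0$ and $n\ge1$, the operator $J_\gamma^n$ has the multiplier $m_k=(1+i\gamma\lambda_k)^{-n}$, which satisfies

$$|m_k|\le\min\Big\{1,\frac1{\gamma\lambda_k\sqrt n}\Big\},\qquad|1-m_k|\le n\gamma\lambda_k .$$

Let $j$ be the least index with $\lambda_j\le n^{-1/2}$. Then $\lambda_{j+1}\le1/n$, and summing geometric series gives

$$\sum_{k<j}|m_k|\le\frac2\gamma,\qquad\sum_{k>j}|1-m_k|\le2\gamma.$$

Thus $m$ differs from the indicator of $\{k>j\}$ by at most $1+2\gamma+2/\gamma$ in $\ell^1$. It follows that $\|m\|_*$ is bounded independently of $n$. Every $\gamma>0$ is therefore stable, and Corollary 3(a) applies.

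(b) Take $x^0(t)=|t|^{-1/2}$. This even function belongs to $H$ but not to $L^2$, so $\sum_{k\ge0}|\hat x^0(k)|^2=\infty$. For the exact method, $v^{n-1}=TJ_\gamma^nx^0$. If $\lambda_k^{-2}/2<n\le\lambda_k^{-2}$, the $k$th Fourier coefficient gives

$$C^2\|v^{n-1}\|^2\ge\lambda_k^2(1+\gamma^2\lambda_k^2)^{-n}|\hat x^0(k)|^2\ge\exp(-\gamma^2)\lambda_k^2|\hat x^0(k)|^2 .$$

These ranges of $n$ are disjoint for different $k$, and the $k$th contains $\lambda_k^{-2}/2$ integers. Summing proves (b).

(c) By homogeneity, such an inequality would hold for all $y$. For the exact method with $\gamma>2\rho$, identity (7) in the new inner product would then give

$$\|x^{n+1}\|^2\le\|x^n\|^2-\gamma(\gamma-2\rho)\|v^n\|^2,$$

which contradicts (b). $\square$

In fact, (b) excludes every nonnegative real-valued function on $H$ that decreases by at least $\|v^n\|^2$ in each exact step with a given constant stepsize.

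## 6. Smooth operators and the proximal method of multipliers.

In this section $H$ is real and $\gamma_n=\gamma$. The uniform decay of the residuals in (16) lets us pass from a Jacobian to a nonlinear mapping. The zero need not be isolated, and $S^*$ need not be locally convex, as it must be under the hypotheses of [11] (see [11, Proposition 5]). We write $B(x,\delta)$ for the closed ball of center $x$ and radius $\delta$.

**THEOREM 5.** *Let $T:H\to H$ be of class $\mathcal C^1$ near a zero $x^*$, let $A=T'(x^*)$, and let $\gamma>\gamma^*(A)$. Consider either algorithm, with $\gamma_n=\gamma$ and errors in $Z$, and let $\Theta$ be given by (15) for $A$.*

(a) *Assume that $\Theta<1$ and that, for some $\kappa>0$ and all $y$ near $x^*$,*

$$d(y,S^*)\le\kappa\|T(y)\|. \tag{23}$$

*Then there exist $\delta,\varepsilon>0$ with the following property. If $x^0\in B(x^*,\varepsilon)$ and all $y^n$ are required to lie in $B(x^*,\delta)$, then every finite run can be continued by an exact step, and every infinite run converges R-linearly to a zero of $T$.*

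(b) *Assume that $\Theta>1$ and $\dim H<\infty$. Then $(x^*,x^*)$ is unstable for the algorithm applied to $T\times T$ with errors in $Z\times Z$: some neighborhood of this point is left by runs which start arbitrarily close to it.*

*Proof.* Let $J=J_\gamma$, $Y=Y_\gamma$, and $Y_s$ refer to $A$.

(a) Given $\eta>0$, choose $\delta$ such that (23) holds and $\|T'(y)-A\|\le\eta$ on $B(x^*,\delta)$. Let $\bar x$ be a zero in this ball, and consider a step with $y^n$ in the ball. Put

$$u^n=x^n-\bar x,\qquad q^n=v^n-A(y^n-\bar x),$$

so that $\|q^n\|\le\eta\|y^n-\bar x\|$. By (14), $e^n=D_n(ae^n+bv^n)$ for a linear $D_n:H\to Z$ with $\|D_n\|\le1$. By (1),

$$y^n-\bar x=J(u^n+e^n-\gamma q^n),\qquad v^n=Y(u^n+e^n)+Jq^n,\qquad u^{n+1}=u^n-\gamma v^n. \tag{24}$$

The operator $D_n(aI+bY)$ has norm at most $\Theta<1$ on $Z$. Hence these equations determine $e^n$, $y^n-\bar x$, $v^n$, and $u^{n+1}$ as linear functions of $(u^n,q^n)$, with norms bounded independently of $D_n$. With $q^n$ replaced by $0$, they describe a step of the algorithm for $A$. It follows that there is $C_1\ge1$ such that, for all small $\eta$,

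$$\|q^n\|\le C_1\eta\|u^n\|,\qquad\|u^{n+1}\|\le C_1\|u^n\|.$$

Compare $m$ consecutive steps starting at $x^k$ with the $m$ steps for $A$ which start at $u^k$ and use the same operators $D_n$. Their last residuals differ by at most $C(m)\eta\|u^k\|$, where $C(m)$ does not depend on $\eta$. By (16),

$$\|v^{k+m-1}\|\le\big(Cm^{-\alpha}+C(m)\eta\big)\|u^k\|.$$

On the other hand, (14) and (23) give

$$d(x^{n+1},S^*)\le d(y^n,S^*)+\|e^n\|\le\Big(\kappa+\frac{|b|}{1-a}\Big)\|v^n\|.$$

Choosing first $m$ large and then $\eta$ small, we obtain $d(x^{k+m},S^*)\le\|u^k\|/4$. This choice also fixes $\delta$. Thus there is a zero $\bar x'$ (equal to $\bar x$ if $u^k=0$) with

$$\|x^{k+m}-\bar x'\|\le\tfrac12\|x^k-\bar x\|,\qquad\|\bar x'-\bar x\|\le(C_1^m+1)\|x^k-\bar x\|. \tag{25}$$

Take $\varepsilon$ with $2(C_1^m+1)\varepsilon\le\delta$, and start from $\bar x^0=x^*$. For as long as the run continues, induction with (25) produces zeroes $\bar x^j\in B(x^*,\delta)$ such that

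$$\|x^{jm}-\bar x^j\|\le2^{-j}\varepsilon,\qquad\|\bar x^{j+1}-\bar x^j\|\le(C_1^m+1)2^{-j}\varepsilon.$$

Moreover, $\|x^n-\bar x^j\|\le C_1^m2^{-j}\varepsilon$ for $j=\lfloor n/m\rfloor$. An infinite run therefore converges R-linearly, and its limit is a zero by continuity.

All iterates stay within $(3C_1^m+2)\varepsilon$ of $x^*$. Since $I+\gamma A$ is invertible, for small $\varepsilon$ the inverse function theorem provides an exact step with $y^n\in B(x^*,\delta)$ from each of them.

(b) Identify $H\times H$ with $H_c$. There are unit vectors $e\in Z_c$ and $u\in H_c$ such that the analytic function

$$h(s)=\langle(aI+bY_s)e,u\rangle$$

has modulus greater than $1$ somewhere in $\operatorname{Re}s>\gamma/2$. It is not constant, because $h(s)\to a\langle e,u\rangle$ as $s\to+\infty$ by (10). Fix $s$ in this half-plane with $|h(s)|>1$ and $h(s)\ne h(\gamma)$. Put $D=\langle\cdot,u\rangle e/h(s)$, so that $\|D\|<1$.

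With $\tilde T=T\times T$, consider the equations

$$y+\gamma\tilde T(y)-x=f,\qquad f=D\big(af+b\tilde T(y)\big)$$

in the unknowns $(y,f)$, near $x=y=(x^*,x^*)$ and $f=0$. Their homogeneous linearization reduces to $y=Jf$ and $f=D(aI+bY)f$. It has only the zero solution, because $h(\gamma)\ne h(s)$.

By the implicit function theorem, $x\mapsto x-\gamma\tilde T(y)$ is a $\mathcal C^1$ map near its fixed point $(x^*,x^*)$, and each application of it is a step of the algorithm. Since $D(ae+bY_se)=e$, the sequence (21) is an orbit of its derivative, which therefore has spectral radius greater than $1$. The principle of linearized instability for $\mathcal C^1$ maps in finite dimension completes the proof. $\square$

We apply this result to equality constrained problems. Let $S:\mathbb R^d\to\mathbb R^d$ be of class $\mathcal C^1$, let $F:\mathbb R^d\to\mathbb R^l$ be of class $\mathcal C^2$, and put

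$$L(x,\lambda)=\big(S(x)+\nabla F(x)^*\lambda,\ -F(x)\big).$$

For the constraint $F(x)=0$, the inexact proximal method of multipliers [11, Method 3] is Algorithm 2 for $L$ with $Z=\mathbb R^d\times\{0\}$. At a zero $(x^*,\lambda^*)$ of $L$, let $Q$ be the derivative in $x$ of the first component of $L$, and let $G=\nabla F(x^*)$.

**COROLLARY 4.** *Assume that $L$ satisfies (23) near $(x^*,\lambda^*)$ and that $\gamma>\gamma^*(L'(x^*,\lambda^*))$. Define $\nu^*\in(0,1]$ by*

$$\frac1{\nu^*}=\sup\Big(\big\|e-\tfrac\gamma s(e-\xi)\big\|^2+\gamma^2\|G\xi\|^2\Big)^{1/2},\qquad\xi=(I+sQ+s^2G^*G)^{-1}e, \tag{26}$$

*where the supremum is over $\operatorname{Re}s>\gamma/2$ and unit vectors $e\in\mathbb C^d$. For $\nu<\nu^*$, the method with stepsize $\gamma$ converges locally and R-linearly, in the sense of Theorem* 5(a)*. For $\nu^*<\nu<1$, it is unstable on the problem formed by two copies of the given one.*

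*Proof.* With $A=L'(x^*,\lambda^*)$, we have $(I+sA)^{-1}(e,0)=(\xi,sG\xi)$. Hence $Y_s(e,0)=((e-\xi)/s,\,-G\xi)$, and (15) becomes $\Theta=\nu/\nu^*$. By (10) the supremum in (26) is finite, and letting $s\to+\infty$ shows that it is at least $1$. Now apply Theorem 5. $\square$

*Remark* 2. Consider minimizing $-x^2/2$ subject to $x=0$. Here $L^{-1}(v,u)=(-u,v-u)$, whose least hypomonotonicity constant is $\rho=1$, so [11] requires $\gamma>2$. The eigenvalues of $L^{-1}$ are $(-1\pm i\sqrt3)/2$, which gives $\gamma^*=1$. Thus the method admits a positive tolerance for every $\gamma>1$.

We close with a limitation. For $\rho>0$, condition (4) says exactly that $(I+2\rho T)^{-1}$ is nonexpansive. Corollary 3(c) shows that, for linear $T$, nonexpansiveness can be replaced by any uniform bound on the powers of this resolvent, at the price of a smaller $\sigma$. For nonlinear $T$, not even a bound arbitrarily close to $1$ suffices.

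**PROPOSITION 3.** *For every $\varepsilon>0$ there is a Lipschitz mapping $T$ on a Hilbert space such that*

(a) *all resolvents are everywhere defined, all their compositions are $(1+\varepsilon)$-Lipschitz, and the exact method converges strongly to a zero whenever $\hat\gamma>0$;*

(b) *for every constant stepsize and every positive tolerance, both algorithms generate unbounded sequences.*

*Proof.* Let $H=\mathbb R^2\times\ell^2(\mathbb C)$, regarded as a real space, and define

$$T(\xi,\eta,z)=(\xi,\ -\varepsilon|\xi|,\ Bz),\qquad(Bz)_k=iz_k/k^2\quad(k\ge1).$$

A composition of resolvents has the form

$$(\xi,\eta,z)\mapsto\big(\theta\xi,\ \eta+\varepsilon(1-\theta)|\xi|,\ Rz\big),$$

where $\theta=\prod(1+\gamma_n)^{-1}$ and $R=\prod(I+\gamma_nB)^{-1}$. This is the sum of a nonexpansive map and an $\varepsilon$-Lipschitz map. If $\hat\gamma>0$, then $\theta\to0$ and $Rz\to0$ as the number of factors grows. This proves (a).

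For (b), write $x^n=(\xi^n,\eta^n,z^n)$, and start with $z_k^0=1/k$. Let $c=\tau$ for Algorithm 1 and $c=\nu\gamma$ for Algorithm 2. Take

$$z^{n+1}=(I+\gamma B)^{-1}z^n,\qquad e^n=\big(\pm c\|Bz^{n+1}\|,0,0\big),\qquad y^n=(I+\gamma T)^{-1}(x^n+e^n),$$

where the sign is that of $\xi^n$, and is arbitrary if $\xi^n=0$. The third components of $v^n$ and $y^n-x^n$ are $Bz^{n+1}$ and $-\gamma Bz^{n+1}$, so the error criterion holds. The first component of $y^n$ has modulus at least $c\|Bz^{n+1}\|/(1+\gamma)$, and therefore

$$\eta^{n+1}-\eta^n\ge\frac{\gamma\varepsilon c}{1+\gamma}\|Bz^{n+1}\|.$$

For every $k$, the $k$th coordinate gives

$$\sum_{n\ge1}\|Bz^n\|\ge\frac1{k^3}\sum_{n\ge1}\big(1+\gamma^2k^{-4}\big)^{-n/2}\ge\frac{2k}{\gamma^2}.$$

Hence $\eta^n\to\infty$. $\square$

## REFERENCES

[1] J. H. ALCANTARA, *Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions*, arXiv:2611.20523, 2026.

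[2] K. I. BABENKO, *On conjugate functions*, Dokl. Akad. Nauk SSSR, 62 (1948), pp. 157–160.

[3] J.-B. BAILLON AND PH. CLÉMENT, *Examples of unbounded imaginary powers of operators*, J. Funct. Anal., 100 (1991), pp. 419–434.

[4] E. BRAVERMAN AND I. KARABASH, *Structured stability radii and exponential stability tests for Volterra difference systems*, arXiv:1210.3250, 2012.

[5] J. M. M. BRITO, F. LARA, AND J. YUAN, *Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm*, arXiv:2611.23997, 2026.

[6] P. L. COMBETTES AND T. PENNANEN, *Proximal methods for cohypomonotone operators*, SIAM J. Control Optim., 43 (2004), pp. 731–742.

[7] N. DUNGEY, *On time regularity and related conditions for power-bounded operators*, Proc. London Math. Soc., 97 (2008), pp. 97–116.

[8] B. EVENS, P. PAS, P. LATAFAT, AND P. PATRINOS, *Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity*, arXiv:2305.03605, 2023.

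[9] E. GORBUNOV, A. TAYLOR, S. HORVÁTH, AND G. GIDEL, *Convergence of proximal point and extragradient-based methods beyond monotonicity: The case of negative comonotonicity*, arXiv:2210.13831, 2022.

[10] D. HINRICHSEN AND A. J. PRITCHARD, *Stability radius for structured perturbations and the algebraic Riccati equation*, Systems Control Lett., 8 (1986), pp. 105–113.

[11] A. N. IUSEM, T. PENNANEN, AND B. F. SVAITER, *Inexact variants of the proximal point algorithm without monotonicity*, SIAM J. Optim., 13 (2003), pp. 1080–1097.

[12] E. LORIST, M. MEYRIES, AND M. VERAAR, *A solution to the inverse generator problem and related questions*, preprint, 2026 (cited from memory).

[13] D. R. LUKE AND M. K. TAM, *Generalized monotonicity and the proximal point algorithm*, Math. Oper. Res., 2025.

[14] L. PAUNONEN, *Robustness of strong stability of discrete semigroups*, arXiv:1406.3946, 2014.

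[15] T. PENNANEN, *Local convergence of the proximal point algorithm and multiplier methods without monotonicity*, Math. Oper. Res., 27 (2002), pp. 170–191.

[16] R. T. ROCKAFELLAR, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[17] M. V. SOLODOV AND B. F. SVAITER, *A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[18] E. M. STEIN, *Note on singular integrals*, Proc. Amer. Math. Soc., 8 (1957), pp. 250–254.

[19] E. M. STEIN AND G. WEISS, *Interpolation of operators with change of measures*, Trans. Amer. Math. Soc., 87 (1958), pp. 159–172.

[20] L. N. TREFETHEN AND M. EMBREE, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.
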